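\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\el}{\mathrm{el}}
\newcommand{\st}{\mathrm{st}}

\begin{document}
\sloppy

\title{The Price of an Unknown Optimal Value in Constrained Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For stochastic constrained multi-armed bandit problems with an arbitrary set of arms and an arbitrary model, we determine the worst-case price of not knowing the optimal feasible reward.
Suppose that any given attainable reward target can be met, together with the constraint, to average accuracy $\delta$ in order $\delta^{-p}$ plays, where $p\geq 2$.
We provide a strategy that needs no target and whose expected suboptimality and infeasibility at every time $t$ are of order $t^{-1/(p+1/2)}$, up to logarithms.
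For every $p$ there is a model in which this exponent is the best possible.
More precisely, the number of plays is multiplied by the square root of the shadow price of the constraint.
As consequences, dose finding with monotone responses has minimax regret of order $T^{3/5}$, and for arms ranked by reward, every nontrivial family of possible feasible sets has minimax regret of order $T^{1/2}$, $T^{3/5}$, or $T$, up to logarithms.
\end{abstract}

\section{Introduction}

Consider a player who selects an arm $I_t$ from a set $A$ at each time $t\geq 1$.
Playing $a$ produces a reward $X$ and a cost $Y$ in $[0,1]$, drawn independently of the past from an unknown distribution with means $\mu_a$ and $C_a$.
An arm is \emph{feasible} if $C_a\leq C$, where $C\in(0,1)$ is known, and the player wants a feasible arm of largest mean reward.
This is the constrained multi-armed bandit (CMAB) problem of Chang~\cite{chang}.
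We allow $A$ to be any standard Borel space, with all maps measurable.
The reward and the cost may be dependent, and a play may also return a side observation, such as a trajectory when the arms are control policies.
An \emph{instance} assigns a distribution to each arm, and is always assumed to have a feasible arm.
A \emph{model} is a set of instances known to contain the true one.
A \emph{strategy} selects $I_t$ from the past observations, possibly at random.

For $\delta\geq 0$ let $A_f^{\delta}:=\{a\in A \mid C_a\leq C+\delta\}$ and $\mu^*(\delta):=\sup_{a\in A_f^\delta}\mu_a$, and write $\mu^*:=\mu^*(0)$.
Following Chen \emph{et al.}~\cite{chen}, we define the loss of an arm and the regret of a strategy by
\[
L(a):=\max\{\mu^*-\mu_a,\;C_a-C\}\in[0,1],\qquad R(T):=\sum_{t=1}^T E[L(I_t)].
\]
Thus $L(a)=0$ exactly for the optimal feasible arms.
A strategy is \emph{asymptotically optimal} in the sense of~\cite{chang} if $\Pr\{L(I_t)=0\}\to 1$.

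Chang proved that a constrained $\epsilon_t$-greedy strategy is asymptotically optimal when $A$ is finite, no mean cost equals $C$, and no two mean rewards coincide.
He left open the regret and the finite-time behavior in the excluded cases.
He also suggested that learning feasibility and optimality together may call for a new kind of algorithm.
For finite $A$ without structure, Chen \emph{et al.}~\cite{chen} later obtained $R(T)=O(\sqrt{|A|T\log T})$, as well as logarithmic gap-dependent bounds, by being optimistic about both means.
Optimism also gives square-root bounds in linear models~\cite{gangrade}.
In these models the constraint does not change the exponent of $T$.
We ask what it costs in a general model.

To isolate the difficulty, suppose that the player is given a reward \emph{target} $v\leq 1$ and is charged
\[
g_v(a):=\max\{v-\mu_a,\;C_a-C,\;0\}\in[0,1]
\]
for playing $a$.
Note that $L=g_{\mu^*}$.
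We call $v$ \emph{attainable} if some feasible arm has $\mu_a\geq v$.
Meeting an attainable target is a satisficing problem~\cite{michel,feng}, in which each arm can be judged from its own samples.
If the mean rewards are known, any classical bandit strategy that minimizes cost over $\{a\mid\mu_a\geq v\}$ solves it.
The CMAB problem is at least as hard, because $g_v\leq L$ for attainable $v$.

Without a constraint, an arm that nearly meets the target $v$ proves that $\mu^*$ is nearly $v$ or larger.
With a constraint it does not, since the arm may be slightly infeasible.
The size of this ambiguity is described by the \emph{shadow price}
\[
\lambda(\delta):=\frac{\mu^*(\delta)-\mu^*}{\delta}\leq\frac1\delta,\qquad
\bar\lambda:=\sup_{\delta>0}\lambda(\delta)\in[0,\infty].
\]

Our main result converts strategies for given targets into a CMAB strategy, in every model.
Up to logarithms, the number of plays spent at accuracy $\delta$ grows by the factor $\sqrt{1+\lambda(14\delta)}$, which is $O(\delta^{-1/2})$.
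The conversion needs no convexity, no strictly feasible arm, no gaps, and no knowledge of $\lambda$.
Its guarantee holds at every time step.
We then prove that the square root cannot be improved.
For comparison, lowering the target in steps of $\delta$ can lose a factor $\delta^{-1}$, and so can identifying a good arm before committing to it.

The price appears already in dose finding, where reward and cost both increase with the dose.
With $d$ drugs the minimax regret turns out to be $\tilde\Theta(d^{2/5}T^{3/5})$, where the tilde hides powers of $\log T$.
We also show that, for arms ranked by reward, prior knowledge of the feasible set can produce no exponent between $1/2$ and $1$ other than $3/5$.

The closest works on monotone models concern identification~\cite{garivier,cheshire,wang}.
In particular, Cheshire \emph{et al.}~\cite{cheshire} locate a threshold among $K$ ordered arms to accuracy of order $\sqrt{\log K/T}$.
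Losalka and Scarlett~\cite{losalka} study regret with a monotone constraint under kernel assumptions.
N.~Chen~\cite{nchen} finds a rate of $T^{3/4}$ when the sequence of played arms is required to be monotone, whereas our strategies are unrestricted.
Aggarwal~\cite{aggarwal} shows by a two-point argument that noisy constraint values force a logarithmic factor in a convex online problem.
To our knowledge, the polynomial price, the $T^{3/5}$ rate for this problem, and the classification are new.

Several ingredients are borrowed.
Searching over $v$ with a function like $g_v$ is the level-set idea of convex programming~\cite{lemarechal,lin}.
Our step sizes come from the folklore puzzle of finding a breaking height with two jars (cf.~\cite[Ch.~2]{kt}), and a related asymmetric search is used in posted pricing~\cite{kl}.
Feng \emph{et al.}~\cite{feng} reduce satisficing to regret minimization, which is the opposite direction.
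As they do, we draw a candidate from the trajectory of a given strategy and then test it.
Our tests of random precision resemble randomized multilevel estimators~\cite{rhee}.

\section{Algorithm}
\label{sec:algo}

We call an integer-valued function $N$ on $(0,1]$, with $N(\delta)\geq\delta^{-2}$, a \emph{target complexity} of the model if the following holds.
For every $v\leq 1$ and $\delta\in(0,1]$ there is a strategy $S(v,\delta)$ whose plays $a_1,\dots,a_{N(\delta)}$ satisfy
\begin{equation}\label{eq:target}
E\Bigl[\sum_{n=1}^{N(\delta)}g_v(a_n)\Bigr]\leq\delta N(\delta)
\end{equation}
on every instance of the model in which $v$ is attainable.
We use these strategies as black boxes.

Nothing is assumed about $S(v,\delta)$ when $v$ is unattainable.
Moreover, its average reward and cost do not reveal its performance, since it may alternate between infeasible arms and arms of low reward.
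We therefore audit individual plays at random.

Fix a horizon $T$ and let $b:=\lceil\log_2(4T^2)\rceil\geq 2$.
To \emph{measure} an arm to precision $\epsilon$ is to play it $\lceil b/\epsilon^2\rceil$ times and compute $\hat g:=\max\{v-\bar X,\bar Y-C,0\}$ from the sample averages of these plays alone.
Measurements are never shown to $S(v,\delta)$.

\medskip
\noindent\textbf{A trial of the target $v$ at accuracy $\delta$} (with $N=N(\delta)$)
\begin{itemize}
\item[1.] \textbf{Run and audit:} Run a fresh copy of $S(v,\delta)$.
After its $n$th play $a_n$, draw $U_n$ uniformly from $[0,4N\delta]$.
If $\delta\leq U_n\leq 1$, measure $a_n$ to precision $U_n$, and abort the trial if $\hat g>2U_n$.
\item[2.] \textbf{Check:} If the trial was not aborted, draw $n$ uniformly from $\{1,\dots,N\}$ and measure $a_n$ to precision $\delta$.
Return $a_n$ if $\hat g\leq5\delta$.
\end{itemize}
\medskip

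The main strategy keeps an upper estimate $u$ of $\mu^*$ and an incumbent arm $\hat a$.
To \emph{probe} $v$, it first plays $\hat a$ exactly $b^2N(\delta)$ times; we call these the \emph{waiting plays}.
It then runs up to $b$ independent trials of $v$, stopping as soon as one returns an arm.
The probe \emph{succeeds} if an arm is returned and \emph{fails} otherwise.

\medskip
\noindent\textbf{The descending-target strategy} (stopped after $T$ plays)
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $u=1$ and choose any $\hat a\in A$.
\item[2.] \textbf{Loop} over phases $k=1,2,\dots$, with $\delta=\delta_k:=2^{-k}$:
\begin{itemize}
\item[2.1] \textbf{Growing steps:} For $j=1,2,\dots$, probe $v=u-j\delta$.
On failure set $u\leftarrow v$.
On success set $\ell\leftarrow v$, let $a'$ be the returned arm, and go to 2.2.
\item[2.2] \textbf{Unit steps:} While $u-\ell>\delta$, probe $v=u-\delta$.
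On failure set $u\leftarrow v$.
On success set $\ell\leftarrow v$ and let $a'$ be the returned arm.
\item[2.3] Set $\hat a\leftarrow a'$.
\end{itemize}
\end{itemize}
\medskip

The \emph{anytime version} uses standard doubling with a random delay.
For $i\geq1$, epoch $i$ consists of the times $2^i\leq t<2^{i+1}$.
Let $n_i:=2^{i-1}$.
At a time drawn independently and uniformly from the first $n_i$ times of the epoch, start a fresh run of the above strategy with horizon $n_i$.
At the other times of the epoch, play an arm drawn uniformly from the $n_{i-1}$ plays of the previous run.
Plays at $t\leq3$ that are left unspecified are arbitrary.

\section{Convergence}
\label{sec:conv}

The following theorem bounds both the regret and the loss at each time in terms of the target complexity of the model and the shadow price of the instance.

\begin{thm}\label{thm:main}
Let $N$ be a target complexity of the model, and define
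\[
\bar R(T):=1+46\sum_{k\geq1}\delta_k\min\Bigl\{T,\;12\,b^2N(\delta_k)\sqrt{1+\lambda(14\delta_k)}\Bigr\},
\qquad b=\lceil\log_2(4T^2)\rceil .
\]
On every instance of the model, the descending-target strategy has $R(T)\leq\bar R(T)$.
Its anytime version has $E[L(I_t)]\leq12\bar R(t)/t$ for all $t\geq1$.
\end{thm}

The square root has a simple source.
Because of the audits, a probe above $\mu^*$ costs only about $N(\delta)\delta$.
A probe at a distance $h$ below $\mu^*$ can cost $N(\delta)h$ in addition.
A phase must cross an interval of length about $\lambda\delta$.
With steps of size $h$, its cost is about $N(\delta)(\lambda\delta^2/h+h)$, which is smallest at $h=\delta\sqrt\lambda$.
The growing steps reach this size without knowing $\lambda$.
The waiting plays ensure that a long step is taken only after enough time has passed to pay for it.
If the constraint is vacuous, then $\lambda\equiv0$ and the price is only logarithmic.

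We will use repeatedly that
\begin{equation}\label{eq:shift}
g_v\leq g_{v'}\leq g_v+(v'-v)\ \mbox{ for } v\leq v',\qquad\mbox{and hence}\qquad L\leq g_v+(\mu^*-v)^+ .
\end{equation}
It is convenient to analyze an \emph{ideal process}.
In it, the result of each measurement of an arm $a$ to precision $\epsilon$ is replaced by the nearest point of $[g_v(a)-\epsilon,g_v(a)+\epsilon]$.

\begin{lem}\label{lem:trial}
In the ideal process, a trial of any $v\leq1$ has the following properties.
\begin{itemize}
\item[(a)] A returned arm has $g_v\leq6\delta$.
\item[(b)] If $v$ is attainable, an arm is returned with probability at least $1/2$.
\item[(c)] The expected number of plays is at most $2bN$, and the expected sum of $g_v$ over these plays is at most $30bN\delta$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Part (a) follows from the check in step 2.

Let $\sigma\leq N$ be the number of plays made by $S(v,\delta)$, and let $G:=\sum_{n\leq\sigma}g_v(a_n)$.
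For $n\leq\sigma$, let $p_n$ be the probability of aborting at the $n$th audit, conditional on the history before $U_n$ is drawn.
An abort implies $g_v(a_n)>U_n$.
Conversely, $\delta\leq U_n<g_v(a_n)/3$ forces an abort.
Since $4N\delta\geq1$,
\begin{equation}\label{eq:hazard}
\frac{g_v(a_n)/3-\delta}{4N\delta}\leq p_n\leq\frac{g_v(a_n)}{4N\delta}.
\end{equation}
A trial aborts at most once, so $E[\sum_{n\leq\sigma}p_n]=\Pr\{\mbox{abort}\}\leq1$.
The left inequality in (\ref{eq:hazard}) then gives $E[G]\leq15N\delta$, whether or not $v$ is attainable.

Given the same history, the expected number of plays in the $n$th audit is at most
\[
\frac1{4N\delta}\int_\delta^1\frac{2b}{\epsilon^2}\,d\epsilon\leq\frac{b}{2N\delta^2}\leq\frac b2 .
\]
The check makes $\lceil b/\delta^2\rceil\leq bN$ plays of a uniformly chosen $a_n$, so it contributes at most $bE[G]$ to the expected sum of $g_v$.
The expected number of plays and the expected sum are therefore at most $(1+b/2+b)N$ and $(1+b/2+b)E[G]$, respectively.
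Because $b\geq2$, this proves (c).

For (b), continue the run of $S(v,\delta)$ on auxiliary samples after an abort, and draw the index of step 2 in any case.
The strategy does not see the audits, so the completed sequence $a_1,\dots,a_N$ satisfies (\ref{eq:target}).
By the right inequality in (\ref{eq:hazard}), an abort has probability at most $1/4$.
By Markov's inequality, the drawn arm has $g_v>4\delta$ with probability at most $1/4$.
If neither event occurs, the arm is returned.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We first dispose of two rare events.
By Hoeffding's inequality, an average of $n$ independent samples in $[0,1]$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$.
Hence each measurement is altered in the ideal process with probability at most $4e^{-2b}$.
At most $T$ measurements begin by time $T$, so the regrets of the real and the ideal process differ by at most $4T^2e^{-2b}\leq1/4$.
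From now on we work with the ideal process, and we let it continue beyond time $T$.

Call a probe \emph{wrong} if it fails although its target is attainable.
By Lemma~\ref{lem:trial}(b), each probe is wrong with probability at most $2^{-b}$.
At most $T$ probes begin by time $T$.
The plays that follow the first wrong probe thus contribute at most $T^22^{-b}\leq1/4$ to $R(T)$.

Next we bound the length of a phase.
Every $v<\mu^*$ is attainable, so $u\geq\mu^*$ as long as no probe has been wrong.
We claim that at the start of phase $k$,
\begin{equation}\label{eq:inv}
g_u(\hat a)\leq14\delta_k .
\end{equation}
This is trivial for $k=1$.
At the end of phase $k$ we have $u=\ell+\delta_k$ and $g_\ell(a')\leq6\delta_k$.
By (\ref{eq:shift}), $g_u(a')\leq7\delta_k=14\delta_{k+1}$, which proves the claim.

Fix a phase that begins before any wrong probe.
Write $\delta=\delta_k$, $N=N(\delta)$, and $\Lambda=1+\lambda(14\delta)$.
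By (\ref{eq:inv}), $L(\hat a)\leq14\delta$ and $\hat a\in A_f^{14\delta}$.
The initial value of $u$ therefore satisfies
\[
u\leq\mu_{\hat a}+14\delta\leq\mu^*(14\delta)+14\delta=\mu^*+14\delta\Lambda .
\]
If step 2.1 reaches its $j$th probe with no earlier probe wrong, then $u$ has decreased by $\delta j(j-1)/2$ and is still at least $\mu^*$.
Hence $j\leq1+\sqrt{28\Lambda}$.
If that probe succeeds, step 2.2 makes at most $j-1$ further probes.
So the phase has at most $1+2\sqrt{28\Lambda}\leq12\sqrt\Lambda$ probes that are not preceded by a wrong probe.

Let $m_k:=\min\{T,12b^2N\sqrt\Lambda\}$.
These probes make at most $m_k$ waiting plays by time $T$, with total loss at most $14\delta m_k$.

It remains to bound the loss in the trials.
Call a probe \emph{counted} if its waiting plays end by time $T$ and no earlier probe is wrong.
This is determined before its first trial, and we charge all its trials, including any plays after time $T$.
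The number $P_k$ of counted probes in phase $k$ satisfies $b^2NP_k\leq m_k$.
By (\ref{eq:shift}) and Lemma~\ref{lem:trial}(c), the conditional expected loss in the trials of a counted probe of $v$ is at most
\begin{equation}\label{eq:probe}
30b^2N\delta+2b^2N(\mu^*-v)^+ .
\end{equation}
Suppose that $j\geq1$ probes of step 2.1 are counted.
The first $j-1$ of them failed without being wrong, so their targets are at least $\mu^*$.
The last one has $v=u-j\delta\geq\mu^*-j\delta$.
Each counted probe of step 2.2 has $v\geq\mu^*-\delta$.
The sum of $(\mu^*-v)^+$ over the counted probes of the phase is therefore at most $\delta P_k$.
Summing (\ref{eq:probe}) gives an expected loss of at most $32b^2N\delta E[P_k]\leq32\delta m_k$.
Phase $k$ thus contributes at most $46\delta_km_k$, and $R(T)\leq\bar R(T)$ follows.

Finally consider the anytime version, and note that $\bar R$ is nondecreasing and at least $1$.
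The claim is trivial for $t\leq3$, so let $t$ lie in epoch $i\geq2$.
Each particular play of that epoch's run falls at time $t$ with probability at most $1/n_i$, independently of the arms played in the run.
An arm drawn from the previous run has expected loss at most $\bar R(n_{i-1})/n_{i-1}$.
Since $t<4n_i$,
\[
E[L(I_t)]\leq\frac{\bar R(n_i)}{n_i}+\frac{\bar R(n_{i-1})}{n_{i-1}}\leq\frac{3\bar R(t)}{n_i}\leq\frac{12\bar R(t)}t .
\]
\end{IEEEproof}

The first corollary puts the result in the form studied in~\cite{chang}.
It permits ties, and it permits arms that meet the constraint with equality.

\begin{cor}\label{cor:prob}
For all $t\geq1$ and $\delta>0$, the anytime version satisfies
\[
\Pr\bigl\{I_t\in A_f^\delta\ \mbox{ and }\ \mu_{I_t}\geq\mu^*-\delta\bigr\}\geq1-\frac{12\bar R(t)}{\delta t},
\]
and the right side tends to one uniformly over the model.
If $A$ is finite, the strategy is asymptotically optimal on every instance.
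\end{cor}

\begin{IEEEproof}
The bound is Markov's inequality.
Since $\delta_k\leq1/2$, we have
\begin{equation}\label{eq:crude}
1+\lambda(14\delta_k)\leq1+1/(14\delta_k)\leq1/\delta_k .
\end{equation}
Dominated convergence then shows that $\bar R(t)/t\to0$ uniformly over the model.
For finite $A$, take $\delta$ smaller than every positive value of $L$.
\end{IEEEproof}

The second corollary gives the rate when the target complexity is polynomial.

\begin{cor}\label{cor:rate}
If $p\geq2$ and $N(\delta)\leq B\delta^{-p}$ for $T^{-1/2}\leq\delta\leq1$, then
\[
\bar R(T)\leq1+184\,T\min\Biggl\{\biggl(\frac{12b^2B\sqrt{1+\bar\lambda}}{T}\biggr)^{1/p},\ \biggl(\frac{12b^2B}{T}\biggr)^{1/(p+1/2)}\Biggr\}.
\]
\end{cor}

\begin{IEEEproof}
Let $(W,q)$ be $(12b^2B\sqrt{1+\bar\lambda},\,p)$, if $\bar\lambda$ is finite, or $(12b^2B,\,p+1/2)$.
For both choices $m_k\leq W\delta_k^{-q}$ whenever $\delta_k\geq T^{-1/2}$, using (\ref{eq:crude}) for the second.
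Put $\delta_*:=(W/T)^{1/q}\geq T^{-1/2}$.
The terms of $\sum_k\delta_km_k$ with $\delta_k\leq\delta_*$ sum to at most $2T\delta_*$.
The other terms sum to at most $2W\delta_*^{1-q}=2T\delta_*$.
\end{IEEEproof}

\section{Optimality}
\label{sec:opt}

We now show that both terms of Corollary~\ref{cor:rate} are sharp in natural models.

Fix $D\geq0$, and let $Z$ be a compact metric space whose largest $\epsilon$-separated subsets have $\Theta(\epsilon^{-D})$ points as $\epsilon\to0$.
Examples are a single point for $D=0$ and the cube $[0,1]^D$ for integer $D$.
For any $D>0$ one can take the binary sequences, two of which are at distance $2^{-k/D}$ if they first differ in place $k$.
The \emph{monotone model on $Z$} has arms $(z,x)\in Z\times[0,1]$.
The reward of $(z,x)$ equals $x$.
The mean cost is unknown, nondecreasing in $x$, and $1$-Lipschitz in $z$.

\begin{thm}\label{thm:half}
Let $p=D+2$.
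The monotone model on $Z$ has a target complexity $N(\delta)=O(\delta^{-p})$, and its minimax regret is
\[
\inf_{\rm strategies}\ \sup_{\rm instances}R(T)=\tilde\Theta\bigl(T^{1-1/(p+1/2)}\bigr).
\]
\end{thm}

Thus the unknown optimal value costs exactly half a dimension in this model.
Bounds on $E[L(I_t)]$ sum to bounds on $R(T)$, so the exponent in the anytime rate $t^{-1/(p+1/2)}$ is optimal too.
For $D=0$ there is a single monotone cost curve, and the regret is $\tilde\Theta(T^{3/5})$.
A given attainable target, in contrast, can be met with total charge $O(\sqrt T)$.

The price is caused by having to play well while learning.
If only a final recommendation mattered, one could bisect $[0,1]$ using groups of trials, keeping a successful target $\ell$ and an upper bound $u$ until $u-\ell\leq\delta$.
By Lemma~\ref{lem:trial} and (\ref{eq:shift}), this finds an arm with $L\leq7\delta$ with high probability, in $N(\delta)$ plays up to logarithmic factors.

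Our second family of models has finitely many arms and unknown rewards.
Let $\mathcal H$ be a family of subsets of some set, and let $x_1,\dots,x_K$ be known distinct points of that set.
The \emph{ranked model} has $d$ lists of arms $(i,k)$, with $1\leq i\leq d$ and $1\leq k\leq K$.
Its instances are those for which, in each list $i$,
\begin{itemize}
\item the mean reward of $(i,k)$ is nonincreasing in $k$, and
\item there is an $H\in\mathcal H\cup\{\emptyset\}$ such that $(i,k)$ is feasible if and only if $x_k\in H$.
\end{itemize}
Lists of length one give the unstructured CMAB problem.
Let $V(T)$ be the supremum, over $K\leq T$ and $x_1,\dots,x_K$, of the minimax regret of this model.
Define $V_\lambda(T)$ in the same way, using only the instances with $\bar\lambda\leq\lambda$.

Two parameters of $\mathcal H$ matter.
Let $\el(\mathcal H)$ be the supremum of the $n$ for which there are points $y_1,\dots,y_n$ and sets $H_1,\dots,H_n\in\mathcal H$ with
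\begin{equation}\label{eq:tri}
y_j\in H_j\ \mbox{ for all } j,\qquad y_k\notin H_j\ \mbox{ for all } k<j .
\end{equation}
Define $\st(\mathcal H)\leq\el(\mathcal H)$ in the same way, with $k\neq j$ in place of $k<j$.
These are the eluder dimension~\cite{russo,li} and the star number~\cite{hanneke} of $\mathcal H$, taken relative to the empty set.
If $\el(\mathcal H)\leq1$, each list has at most one possible first feasible arm, so we exclude this case.

\begin{thm}\label{thm:tri}
Let $\el(\mathcal H)\geq2$, $T\geq2$, and $1\leq d\leq T$.
With constants depending only on $\mathcal H$ and $C$, the following hold.
\begin{itemize}
\item[(i)] If $\el(\mathcal H)<\infty$, then $V(T)=\tilde\Theta(\sqrt{dT})$.
\item[(ii)] If $\el(\mathcal H)=\infty$ and $\st(\mathcal H)<\infty$, then $V(T)=\tilde\Theta(d^{2/5}T^{3/5})$, and for every $\lambda\geq1$,
\[
V_\lambda(T)=\tilde\Theta\Bigl(\min\bigl\{\lambda^{1/4}\sqrt{dT},\ d^{2/5}T^{3/5}\bigr\}\Bigr).
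\]
The descending-target strategy attains these rates without knowing $\lambda$.
\item[(iii)] If $\st(\mathcal H)=\infty$, then $V(T)=\Theta(T)$.
\end{itemize}
\end{thm}

For dose finding, list the doses of each of $d$ drugs from highest to lowest.
Take $x_k=k$, and let $\mathcal H$ consist of the sets $\{j,j+1,\dots\}$.
Then $\st(\mathcal H)=1$ and $\el(\mathcal H)=\infty$, so case (ii) applies.
For this family the instances in the lower bound below have monotone mean costs.
The rates are therefore the same when both response curves are known to be monotone.

The lower bounds rest on one construction.
A \emph{ladder} with parameters $(n,d,\Delta,h)$ consists of a partition $A_1,\dots,A_{n+1}$ of $A$, an instance $\nu_0$, and instances $\nu_{j,i}$ for $1\leq j\leq n$ and $1\leq i\leq d$.
All these instances have the same deterministic rewards.
Writing $A_{\geq j}:=A_j\cup\dots\cup A_{n+1}$, we require the following.
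\begin{itemize}
\item[L1.] Under $\nu_0$, every arm outside $A_{n+1}$ has mean cost $C+\Delta$.
\item[L2.] The instance $\nu_{j,i}$ agrees with $\nu_0$ outside a set $B_{j,i}\subseteq A_{\geq j}$.
On $B_{j,i}$ both have Bernoulli costs with means in $[C,C+\Delta]$.
For each $j$, the sets $B_{j,1},\dots,B_{j,d}$ are disjoint.
\item[L3.] Under $\nu_{j,i}$, every arm of $A_{\geq j+1}$ has reward at most $\mu^*-h$.
\end{itemize}
There are no side observations.
The next lemma says that a strategy must either pay for a test on every rung or risk descending too far.

\begin{lem}\label{lem:ladder}
Let $c_0:=C(1-C)/4$.
If $T\geq2n$ and $\Delta\leq c_0\min\{1,\sqrt{nd/T}\}$, then every strategy has
$R(T)\geq\frac{T}{32}\min\{\Delta,h/n\}$
on some instance of the ladder.
\end{lem}

\begin{IEEEproof}
Let $M:=\lfloor T/(2n)\rfloor\geq T/(4n)$.
We may assume that $R(T)<Mh/8$ under every $\nu_{j,i}$, since otherwise we are done.
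Let $\tau_j$ be the time of the $M$th play in $A_{\geq j}$, or $T$ if there is no such play by time $T$.
Let $F_j$ be the event that at least $M/2$ of the first $\tau_j$ plays are in $A_{\geq j+1}$.
By L3, $F_j$ has probability at most $1/4$ under every $\nu_{j,i}$.

We transfer this bound to $\nu_0$ by a standard change of measure~\cite{kaufmann}.
The relative entropy between Bernoulli distributions with means $r,r'\in[C,C+\Delta]$ is at most
\[
\frac{(r-r')^2}{r'(1-r')}\leq\kappa\Delta^2,\qquad\kappa:=\frac2{C(1-C)} .
\]
Let $D_{j,i}$ be the relative entropy of the history up to $\tau_j$ under $\nu_0$ with respect to $\nu_{j,i}$.
By the chain rule, $D_{j,i}$ is at most $\kappa\Delta^2$ times the expected number, under $\nu_0$, of plays in $B_{j,i}$ up to $\tau_j$.
By L2,
\[
\sum_{i=1}^dD_{j,i}\leq\kappa\Delta^2M\leq\kappa c_0^2d/2\leq d/8 .
\]
Some $i$ therefore has $D_{j,i}\leq1/8$.
By Pinsker's inequality, the two probabilities of $F_j$ differ by at most $\sqrt{D_{j,i}/2}\leq1/4$.
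Hence $F_j$ has probability at most $1/2$ under $\nu_0$.

Let $Q$ be the number of plays outside $A_{n+1}$ by time $T$.
We claim that $Q\geq\frac M2\,|\{j\leq n\mid F_j\mbox{ does not occur}\}|$.
If $A_{n+1}$ receives fewer than $M$ plays, then $Q>T-M\geq nM$, and the claim holds.
Otherwise each $A_{\geq j}$ receives exactly $M$ plays up to $\tau_j$.
More than half of these are in $A_j$ unless $F_j$ occurs, so the claim holds again.
By L1, the regret under $\nu_0$ is at least $\Delta E[Q]\geq\Delta nM/4\geq T\Delta/16$.
\end{IEEEproof}

Adding to $A_{n+1}$ a known arm with zero reward and zero cost leaves the ladders below intact.
Thus a strictly feasible arm does not remove the price.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:half}]
Given $v$ and $\delta$, take a $\delta/2$-net $Z'$ of $Z$ with $O(\delta^{-D})$ points, and let $v^+=\max\{v,0\}$.
If $v$ is attainable, monotonicity shows that some arm $(z,v^+)$ is feasible.
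Hence some arm of $Z'\times\{v^+\}$ has mean cost at most $C+\delta/2$.
On this finite set, $g_v$ is then at most $\delta/2$ plus the excess over the smallest mean cost.
The MOSS strategy~\cite{audibert} has classical regret at most $49\sqrt{Kn}$ in $n$ plays of $K$ arms with observations in $[0,1]$.
Applying it to the costs gives (\ref{eq:target}) with $N(\delta)=\lceil98^2|Z'|/\delta^2\rceil=O(\delta^{-p})$.
The upper bound follows from Corollary~\ref{cor:rate}.

For the lower bound, let $0<\Delta\leq c_0$, $n:=\lfloor\Delta^{-1/2}\rfloor$, and $h:=1/(2n)\geq\Delta$.
For $1\leq j\leq n+1$, put $\xi_j:=1-(j-1)/n$, and let $A_j$ consist of the arms with $\xi_j-h\leq x<\xi_j+h$.
Choose $d=\Theta(\Delta^{-D})$ points $z_i$ at mutual distances at least $2\Delta$.
Let the costs be Bernoulli, with means
\[
C+\min\{\Delta,x\}\ \mbox{ under }\nu_0,\qquad
C+\min\bigl\{\Delta,\;x,\;\mathrm{dist}(z,z_i)+(x-\xi_j)^+\bigr\}\ \mbox{ under }\nu_{j,i}.
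\]
These instances belong to the model.
Condition L1 holds because $x\geq h\geq\Delta$ outside $A_{n+1}$.
The two means differ only where $\mathrm{dist}(z,z_i)<\Delta$ and $x<\xi_j+\Delta$, which gives L2.
Under $\nu_{j,i}$ we have $\mu^*=\xi_j$, which gives L3.

Since $nd=\Theta(\Delta^{-D-1/2})$, Lemma~\ref{lem:ladder} applies for large $T$ when $\Delta$ is a small constant times $T^{-1/(D+5/2)}$.
As $h/n\geq\Delta/2$, it yields $R(T)\geq T\Delta/64$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:tri}]
We begin with the lower bounds in (i) and (ii).
Let $1\leq n\leq(T/d)^{1/5}$, and suppose that (\ref{eq:tri}) holds with $n+1$ points.
Take these points as $x_1,\dots,x_{n+1}$, and note that $n+1\leq2n\leq T$.
Put $\Delta:=c_0\sqrt{nd/T}$ and $h:=n\Delta$.
Give the arm $(i,k)$ the reward $(n+1-k)h$, which is at most $n^2\Delta\leq c_0$.
Costs are Bernoulli, with mean $C$ on feasible arms and $C+\Delta$ on the others.
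Under $\nu_0$ every list uses the set $H_{n+1}$.
Under $\nu_{j,i}$ list $i$ uses $H_j$ instead.

With $A_k:=\{(i,k)\mid i\leq d\}$, conditions L1--L3 follow from (\ref{eq:tri}).
Lemma~\ref{lem:ladder} gives
\[
R(T)\geq c_0\sqrt{ndT}/32
\]
on one of these instances.
In each of them $\lambda(\delta)=0$ for $\delta<\Delta$, and $\lambda(\delta)\leq nh/\Delta=n^2$ otherwise.
Taking $n=1$ proves the lower bound in (i).
Taking $n=\lfloor(T/d)^{1/5}\rfloor$ and $n=\lfloor\min\{\sqrt\lambda,(T/d)^{1/5}\}\rfloor$ proves the two lower bounds in (ii).

For (iii), take $K=T$ points as in the definition of $\st(\mathcal H)$, and make all rewards zero.
Draw $j$ uniformly from $\{1,\dots,T\}$.
Give the arm $(1,j)$ cost $0$ and all other arms cost $1$.
Until $(1,j)$ is played the observations do not depend on $j$, so it is found by time $t$ with probability at most $t/T$.
The regret, averaged over $j$, is thus at least $(1-C)(T-1)/2$.
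The bound $R(T)\leq T$ is trivial.

For the upper bound in (i), consider the positions of the form $\min\{k\mid x_k\in H\}$ with $H\in\mathcal H$.
In increasing order, the corresponding points satisfy (\ref{eq:tri}).
Hence a known set of $Q\leq d\,\el(\mathcal H)$ arms contains an optimal feasible arm.
On this set we use the doubly optimistic rule of~\cite{chen}, whose short analysis we recall.
Play each arm once, and give an arm with $r$ plays the radius $\sqrt{\beta/r}$, where $\beta=\ln(2T^2)$.
Among the arms whose average cost minus radius is at most $C$, play one with the largest average reward plus radius (or any arm, if there is none).
Except with probability $4QTe^{-2\beta}=Q/T^3$, all averages are within their radii of the means.
The optimal arm is then always eligible, and the selected arm has loss at most twice its radius.
Summing gives $R(T)\leq2Q+4\sqrt{\beta QT}$.

For the upper bound in (ii), we construct target strategies.
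For each $m\leq K$, choose an inclusion-minimal set $Z_m\subseteq\{1,\dots,m\}$ with this property: every $H\in\mathcal H$ that meets $\{x_1,\dots,x_m\}$ contains $x_z$ for some $z\in Z_m$.
By minimality, for each $z\in Z_m$ some $H$ contains $x_z$ and no other point indexed by $Z_m$.
Therefore $|Z_m|\leq\st(\mathcal H)$.

Fix a target $v$ and a horizon $n$, and now let $\beta=\ln(2n^2)$.
To \emph{try} an arm is to play it until the averages of its $r$ plays in this try satisfy one of two conditions.
If $\bar X<v-\sqrt{\beta/r}$, the verdict is ``low''.
Otherwise, if $\bar Y>C+\sqrt{\beta/r}$, the verdict is ``infeasible''.

Process the lists in turn.
In list $i$, keep an interval of positions, initially $\{1,\dots,K\}$.
While it is nonempty, let $m$ be its middle position, rounded down, and try the arms $(i,z)$, $z\in Z_m$, in turn.
If one is declared low, delete all positions at least $m$.
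If all are declared infeasible, or if $Z_m$ is empty, delete all positions at most $m$.
After the last list, play arbitrarily.
There are at most $J:=d\,\st(\mathcal H)(1+\log_2K)$ tries.

Except with probability $4n^2e^{-2\beta}=n^{-2}$, all running averages in all tries are within $\sqrt{\beta/r}$ of their means.
On this event every verdict is true.
If $v$ is attainable, some list has a first feasible position $k^*$ whose reward is at least $v$.
In that list, a low arm at $z\leq m$ implies $k^*<m$.
Infeasibility of all arms in $Z_m$ implies $k^*>m$.
So $k^*$ is never deleted, and all $n$ plays belong to tries.

An arm played $r\geq2$ times in a try received no verdict after $r-1$ plays.
It therefore has $g_v\leq2\sqrt{\beta/(r-1)}\leq\sqrt{8\beta/r}$, and the last bound holds for $r=1$ as well.
A try of length $r$ thus contributes at most $\sqrt{8\beta r}$ to the sum of $g_v$.
By the Cauchy--Schwarz inequality, the expected sum is at most $1+\sqrt{8\beta Jn}$.
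This gives a target complexity $N(\delta)=O(J\delta^{-2}\log(2J/\delta))$.
Corollary~\ref{cor:rate}, with $p=2$ and $B=\tilde O(d)$, proves both upper bounds in (ii).
\end{IEEEproof}

\section{Concluding Remark}

The hard instances above have optimal arms that meet the constraint with equality.
The concluding remark of~\cite{chang} asserts that the constrained $\epsilon_t$-greedy strategy remains asymptotically optimal on such instances, but this is not so in general.
Let $C=1/2$, let arm 1 have reward $1$ and a Bernoulli$(1/2)$ cost, and let arm 2 have zero reward and cost.
If $\Pr\{I_t=1\}\to1$, then the fraction of plays given to arm 1 tends to one in probability.
By Anscombe's central limit theorem for random sample sizes, its average cost then exceeds $C$ with probability tending to $1/2$.
On that event the strategy selects arm 1 with probability at most $1/2$, which is a contradiction.
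Corollary~\ref{cor:prob} does cover these instances.

Theorem~\ref{thm:main} also holds for $m$ constraints, with $C_a-C$ replaced by the largest of the $m$ excess costs.
Only the union bound for a measurement changes, and $b=\lceil\log_2(4mT^2)\rceil$ suffices.

Our bounds match only up to logarithmic factors, whose exact powers remain open.
Also, the square-root price is the worst case over models, and Theorem~\ref{thm:tri}(i) shows that some models avoid it.
That theorem identifies which families $\mathcal H$ incur the price.
We do not have a comparable criterion for arbitrary models.

\end{document}
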